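# On the Critical Mean for Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) for compressed sensing can fail when the entries of the measurement matrix have a non-zero mean. Caltagirone, Krzakala and Zdeborová explained this by a non-rigorous stability analysis of state evolution, and predicted the critical mean. We determine rigorously, for the algorithm itself, the mean at which it leaves the Bayes-optimal trajectory and the iteration at which it does so. At fixed small noise the predicted threshold is correct. When the noise variance is polynomially smaller than $1/N$, where $N$ is the signal size, the threshold is strictly lower and depends on the undersampling. Finally, we prove that the iterates diverge exponentially for an explicit range of means. Without noise, this range always starts below the predicted threshold.

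## I. Introduction

Approximate message passing [1], [2] reconstructs a sparse signal $s\in\mathbb R^N$ from $M=\alpha N$ measurements
$$y=Fs+\xi,\qquad \xi=\sqrt\Delta\,\xi_0,$$
where $\xi_0$ is standard Gaussian. For centered Gaussian $F$, any fixed number of iterations is described by state evolution [3]. The simplest model in which AMP is seen to break down is
$$F_{\mu i}=\frac\gamma N+W_{\mu i},\qquad W_{\mu i}\sim\mathcal N(0,1/N),\qquad s_i\sim P=(1-\rho)\delta_0+\rho\,\mathcal N(0,1),\tag{1}$$
with all variables independent. We take $\gamma>0$ and $0<\rho<1$.

Caltagirone, Krzakala and Zdeborová [4] derived a state evolution for (1) heuristically. It has an extra parameter $D$, the mean of the error. They linearized it around the Bayes-optimal trajectory, called the Nishimori line, and found a multiplier $\lambda_D$ in the direction $D$. Its modulus exceeds one on part of the line above a value $\gamma_c^{(1)}$, and down to the fixed point above a value $\gamma_c^{(2)}$. They expected the transition of AMP to approach $\gamma_c^{(2)}$ for large $N$, although their simulations did not show this. At $\Delta=0$ one has $\gamma_c^{(2)}=\rho^{-1/2}$, independently of $\alpha$.

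Later work developed remedies, such as damping, mean removal [5] and sequential updates [6]. The closest rigorous result is that of Rangan, Schniter, Fletcher and Sarkar [7]. For arbitrary matrices, they give a sharp convergence criterion for Gaussian priors and a sufficient condition for local stability under strict convexity. Neither covers the prior (1).

The instability takes order $\log N$ iterations to develop, which is beyond the range of [3] and [8]. Li and Wei [9], [10] reach polynomial times, but their result for sparse regression assumes a centered matrix, soft thresholding and noise of order one. We use their decomposition of the iterates into a Gaussian part and a residual. The idea of following a fluctuation of size $N^{-1/2}$ for $\log N$ steps appears in the analysis of randomly initialized AMP [11], [12].

Our aim is to locate the transition of the algorithm itself. The main observation is that $D$ must be compared with the current noise scale of the denoiser, which also shrinks. We work throughout the phase where noiseless state evolution predicts recovery, and prove the following.

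- At fixed small $\Delta>0$, the threshold for leaving the Nishimori line is $\gamma_c^{(2)}$. For vanishing noise $\Delta=N^{-\kappa+o(1)}$ it is
$$\gamma_c(\kappa)=(\alpha\rho)^{-1/4}\,(\alpha/\rho)^{1/(4\max(1,\kappa))}.\tag{2}$$
 This is smaller than $\rho^{-1/2}$ when $\kappa>1$, and equals $(\alpha\rho)^{-1/4}$ when $\Delta=0$ (Theorem 3).
- Above the threshold we find the exit time up to $O(1)$ iterations, and the limit law of the unstable mode (Theorem 3).
- There is an explicit $\gamma_d<\rho^{-1/2}$ such that, for vanishing noise and $\gamma>\max(\gamma_c,\gamma_d)$, the error tends to infinity as $t\to\infty$ at fixed large $N$ (Theorem 4). This can happen even below $\gamma_c^{(1)}$.

Positive constants $c,C$ may change from line to line and never depend on $N$ or $t$. We write "whp" for "with probability tending to one as $N\to\infty$".

## II. The algorithm and its denoiser

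On $\mathbb R^N$ and $\mathbb R^M$, let $\langle x\rangle$ be the average of the coordinates. Let $\langle x,x'\rangle$ and $\|x\|$ be the corresponding normalized scalar product and norm. The adjoint of $F$ is then $F^*=\alpha^{-1}F^{\mathsf T}$, and
$$Fx=\gamma\langle x\rangle\mathbf 1+Wx,\qquad F^*z=\gamma\langle z\rangle\mathbf 1+W^*z.$$

We use the scalar-variance form of Bayesian AMP, obtained from the equations of [4] by replacing $F_{\mu i}^2$ with $1/N$. Starting from $a^0=0$, $V^0=\rho$ and $z^{-1}=0$, it reads
$$\begin{aligned}
z^t&=y-Fa^t+b_tz^{t-1},& R^t&=a^t+F^*z^t,&\Sigma_t^2&=(\Delta+V^t)/\alpha,\\
a^{t+1}&=\eta_{\Sigma_t}(R^t),& V^{t+1}&=\Sigma_t^2\langle\eta'_{\Sigma_t}(R^t)\rangle,& b_{t+1}&=\langle\eta'_{\Sigma_t}(R^t)\rangle/\alpha .
\end{aligned}$$
The denoiser is the posterior mean:
$$\eta_\Sigma(R)=\omega R\,\pi(R),\qquad \pi(R)=\Big[1+\frac{L}{\Sigma\sqrt\omega}\,e^{-\omega R^2/2\Sigma^2}\Big]^{-1},\qquad \omega=\frac1{1+\Sigma^2},\quad L=\frac{1-\rho}\rho .$$
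We put $e^t=s-a^t$, $E^t=\|e^t\|^2$ and $D^t=\langle e^t\rangle$.

The Lipschitz constant of $\eta$ diverges as $\Sigma\to0$, so we need estimates on the scale $\Sigma$. Define
$$\ell(\Sigma)=\log(e+1/\Sigma),\qquad \psi(x)=\psi(s,\Sigma,x)=\frac{\eta_\Sigma(s+\Sigma x)-s}{\Sigma}.$$
Throughout, $S\sim P$ and $Z\sim\mathcal N(0,1)$ are independent.

**Lemma 1.** *Let $\Sigma\le2/\sqrt\alpha$ and $\ell=\ell(\Sigma)$. The following bounds hold with constants independent of $\gamma$.*

*(a) We have $0\le\eta(R)/R\le1$, $\ 0<\eta'\le C\ell$, $\ |\psi''|+|\psi'''|\le C\ell^C$, and*
$$|\eta(R)-\omega R|\le C\Sigma\sqrt\ell,\qquad |\eta'(R)-\omega|\le C\Sigma^{-1}e^{-cR^2/\Sigma^2}.$$

*(b) For each fixed $\partial=(\Sigma\partial_\Sigma)^j\partial_x^k$ with $j,k\ge0$, we have $|\partial\psi|\le C(\ell+|s|+|x|)^C$. At $s=S$ and $x=\mu+qZ$ with $|\mu|,|q|\le2$, each fixed $L^p$ norm ($p<\infty$) of $\partial[\psi-x\mathbf 1_{S\ne0}]$ is $O(\Sigma^c)$.*

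*Proof.* With $u=R/\Sigma$,
$$1-\pi\le\min(1,C\Sigma^{-1}e^{-cu^2}),\qquad \pi\le\min(1,C\Sigma e^{u^2/2}),\qquad \eta'=\omega\pi+\omega^2u^2\pi(1-\pi).$$
Since $\pi$ is a logistic function of a quadratic in $u$, each of its derivatives in $(\log\Sigma,u)$ is $O((1+|u|)^C\pi(1-\pi))$. This gives (a).

Next, $\psi=\omega(x-\Sigma s)-\omega u(1-\pi)$, where $u=x+s/\Sigma$ and $\Sigma\partial_\Sigma u=x-u$. This gives the pointwise bound in (b). Given $x$ and $S\neq0$, the density of $u$ is at most $\Sigma$. Hence $(1+|u|)^C(1-\pi)$ has conditional mean $O(\Sigma\ell^C)$. On $S=0$ we have $\psi=\omega x\pi$, and we use $\pi\le(C\Sigma e^{x^2/2})^c$ with $c$ small. ∎

## III. State evolution at finite size

For $X=S+m+\tau Z$, define the following functions of $(\Sigma,\tau,m)$:
$$\mathcal V=\Sigma^2\,\mathbb E\eta'(X),\quad \mathcal E=\mathbb E(S-\eta(X))^2,\quad \mathcal D=-\mathbb E\eta(X),\quad \mathcal K=\mathbb E[\eta'(X)^2+\tau^2\eta''(X)^2].$$
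The state evolution of [4] sets $(V^{t+1},E^{t+1},D^{t+1})=(\mathcal V,\mathcal E,\mathcal D)$, evaluated at
$$\Sigma=\Sigma_t,\qquad \tau^2=\frac{\Delta+E^t+\gamma^2(D^t)^2}{\alpha},\qquad m=\gamma^2D^t.\tag{3}$$
The functions $\mathcal V,\mathcal E$ are even in $m$, while $\mathcal D$ is odd and $\partial_m\mathcal D=-\mathcal V/\Sigma^2$. For $|m|,\tau\le2\Sigma$, Lemma 1(b) gives
$$\frac{\mathcal V}{\Sigma^2}=\rho+O(\Sigma^c),\qquad \frac{\mathcal E}{\Sigma^2}=\rho\,\frac{\tau^2+m^2}{\Sigma^2}+O(\Sigma^c),\qquad \mathcal K=\rho+O(\Sigma^c).\tag{4}$$
The first two derivatives of the remainders in $(\log\Sigma,\tau/\Sigma,m/\Sigma)$ obey the same bound.

*a) The Nishimori line.* At $\tau=\Sigma$ and $m=0$, both $\mathcal V$ and $\mathcal E$ equal the mean posterior variance $\Sigma^2\beta(\Sigma)$, where
$$\beta(\Sigma)=\rho\,\omega\Big[1+\frac1{\Sigma^2}\,\mathbb E\frac{Z^2}{1+L^{-1}\Sigma\sqrt\omega\,e^{Z^2/2\Sigma^2}}\Big].\tag{5}$$
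From now on we assume
$$\sup_\Sigma\beta(\Sigma)<\alpha<1,\qquad 0\le\Delta\le\Delta_0(\rho,\alpha).$$
The first condition is the usual recovery phase of AMP [2], and it implies $\alpha>\rho$. The constant $\Delta_0\le\alpha-\rho$ is chosen below. The reference trajectory is
$$\bar V^0=\rho,\qquad \bar\Sigma_t^2=(\Delta+\bar V^t)/\alpha,\qquad \beta_t=\beta(\bar\Sigma_t),\qquad\bar V^{t+1}=\beta_t\bar\Sigma_t^2 .$$
It is positive and strictly decreasing, because the minimal mean squared error is smaller than $\rho$ and strictly increasing in $\Sigma$.

Since $\rho/2\le\beta_t\le\sup\beta<\alpha$, we have $\bar\Sigma_t^2\asymp\prod_{k<t}(\beta_k/\alpha)+\Delta$. Together with (4), this gives
$$\beta_t=\rho+O(e^{-ct}+\Delta^c),\qquad \bar\Sigma_t^2\asymp(\rho/\alpha)^t+\Delta.\tag{6}$$
For the second estimate, use the first up to $t=C\log(1/\Delta)$. After that time the product is smaller than $\Delta$.

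Given $c_1,C_1$ depending only on $(\rho,\alpha)$, we can choose $\Delta_0$ so that
$$\frac{\bar\Sigma_t^2}{\bar\Sigma_{t+1}^2}\cdot\frac{\rho+C_1\bar\Sigma_t^{c_1}}\alpha=\frac{\rho+C_1\bar\Sigma_t^{c_1}}{\beta_t+\Delta/\bar\Sigma_t^2}\le1+Ce^{-ct}.\tag{7}$$
Indeed, if $(\rho/\alpha)^t\ge\Delta$, then $\bar\Sigma_t\le Ce^{-ct}$. Otherwise $\Delta/\bar\Sigma_t^2\ge c$ and $\bar\Sigma_t^2\le C\Delta_0$, so the ratio is at most one.

*b) Gaussian representation.* We use Gaussian conditioning [13], [3] in the form given in [10]. Let $u_0,u_1,\dots$ and $v_0,v_1,\dots$ be the Gram–Schmidt orthonormalizations of $e^0,e^1,\dots$ and $z^0,z^1,\dots$. If a vector adds no new direction, choose one using only the past. Reveal $Wu_0,W^*v_0,Wu_1,\dots$ in this order.

Given the past, $W$ is a fresh Gaussian matrix between the unexplored subspaces. We complete each newly revealed projection by independent Gaussians. This produces independent standard Gaussian vectors $g_t\in\mathbb R^M$ and $h_t\in\mathbb R^N$, independent of $(s,\xi_0)$, such that
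$$\begin{aligned}
Wu_t&=g_t+\sum_{k<t}\big(\alpha^{-1/2}\langle h_k,u_t\rangle-\langle g_t,v_k\rangle\big)v_k,\\
W^*v_t&=\alpha^{-1/2}h_t+\sum_{k\le t}\big(\langle g_k,v_t\rangle-\alpha^{-1/2}\langle h_t,u_k\rangle\big)u_k .
\end{aligned}\tag{8}$$
The overlaps $\langle g_t,v_k\rangle$ for $k<t$, and $\langle h_t,u_k\rangle$ for $k\le t$, are centered Gaussians of variance $O(1/N)$. We call them the *fresh overlaps*.

Write $g(p)=\sum p_kg_k$ and $h(q)=\sum q_kh_k$. Let $p^t_k=\langle u_k,e^t\rangle$ and $q^t_k=\alpha^{-1/2}\langle v_k,z^t\rangle$. Define residuals $\zeta^t,\chi^t$ by
$$z^t=\xi+\gamma D^t\mathbf 1+g(p^t)+\zeta^t,\qquad R^t=s+\gamma\langle z^t\rangle\mathbf 1+h(q^t)+\chi^t.\tag{9}$$
By (8), $\zeta^0=0$, $\ \zeta^t\in\mathrm{span}(v_k:k<t)$, and $\chi^t\in\mathrm{span}(u_k:k\le t)$.

Fix $K\ge1$ and let $\epsilon=K/\sqrt N$. Let $\Omega_K$ be the event that, for every integer $2\le B<M$, the following quantities are at most $B^C\epsilon$ in size:

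- $\langle s\rangle$, $\ \|s\|^2-\rho$, and the fresh overlaps with indices at most $B$;
- the distance of the Gram matrix of $(\mathbf 1,\xi_0,g_0,\dots,g_B)$ from the identity;
- the deviations from their means of the coordinate averages of
$$\psi,\quad\psi^2,\quad\psi',\quad h(w)\psi,\quad \big(h(w)\psi'-(w\cdot q)\psi''\big)^2,\quad h(w)^4$$
 at $x=\mu+h(q)$, uniformly over $e^{-B}\le\Sigma\le2$, $\ |\mu|,|q|\le B$ and $|w|\le1$, with $q,w\in\mathbb R^{B+1}$.

We use a standard maximal inequality [14, Example 19.7 and Corollary 19.35]. Suppose functions are indexed by a subset of $\mathbb R^d$ of diameter at most $A$, with $A\geq1$. Suppose an envelope $G$ bounds both the functions and their Lipschitz constants in the index. Then the expected maximal deviation of an average of $N$ iid terms is at most $CA\sqrt{d/N}\,\|G\|_{L^2}$.

By Lemma 1(b), each quantity in the list therefore has mean at most $B^C/\sqrt N$. Summing over $B$ with weights $B^{-C-2}$ and applying Markov's inequality gives $\mathbb P(\Omega_K)\ge1-C/K$.

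**Proposition 2.** *Work on $\Omega_K$ with $N$ large, and let $2\le B\le N^c$. Suppose that $\Sigma_t\le2$, that $t$, $\ell(\Sigma_t)$ and $\|e^t\|/\Sigma_t$ are at most $B$, and that $r=\|\zeta^t\|/\Sigma_t\le1$. Then, at the point (3),*
$$\frac{|V^{t+1}-\mathcal V|+|E^{t+1}-\mathcal E|}{\Sigma_t^2}+\frac{|D^{t+1}-\mathcal D|}{\Sigma_t}\le B^C(r+\epsilon),\tag{10}$$
$$\frac{\|\zeta^{t+1}\|}{\Sigma_t}\le\sqrt{\mathcal K/\alpha}\;r+B^C(r^{3/2}+\epsilon).\tag{11}$$

*Proof.* Put $\mu=\gamma\langle z^t\rangle/\Sigma_t$, $\ q=q^t/\Sigma_t$, $\ \chi=\chi^t/\Sigma_t$ and $x=\mu+h(q)$. By (9) and the Gram matrix bound,
$$|\mu-m/\Sigma_t|+\big||q|-\tau/\Sigma_t\big|\le Cr+B^C\epsilon.$$
By (8), $\chi^t=\sum_{k\le t}(\langle g_k,z^t\rangle-p_k^t)u_k$, up to terms containing fresh overlaps. Inserting (9) gives
$$\chi^t=\sum_{k\le t}\langle g_k,\zeta^t\rangle u_k+O(B^C\epsilon\Sigma_t),\qquad\text{so}\qquad\|\chi\|\le r+B^C\epsilon.$$
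Now $e^{t+1}=-\Sigma_t\psi(x+\chi)$ and $V^{t+1}=\Sigma_t^2\langle\psi'(x+\chi)\rangle$. Remove $\chi$ by Lemma 1(a). Replace averages by expectations using $\Omega_K$. Then replace $(\mu,|q|)$ by $(m,\tau)/\Sigma_t$ using Lemma 1(b). This proves (10).

Again by (8), for $k\le t$,
$$\langle v_k,\zeta^{t+1}\rangle=\alpha^{-1/2}\langle h_k,e^{t+1}\rangle+b_{t+1}\langle v_k,z^t\rangle+O(B^C\epsilon\Sigma_t).$$
Therefore
$$\frac{\|\zeta^{t+1}\|}{\Sigma_t}\le\alpha^{-1/2}\sup_{|w|=1}\big|\big\langle h(w)\psi(x+\chi)-(w\cdot q)\psi'(x+\chi)\big\rangle\big|+B^C\epsilon .$$
We expand the average in $\chi$.

The term of order zero has expectation zero by Gaussian integration by parts, so it is $O(B^C\epsilon)$.

The linear term is $\langle h(w)\psi'-(w\cdot q)\psi'',\chi\rangle$. For deterministic parameters, integration by parts gives
$$\mathbb E\big(h(w)\psi'-(w\cdot q)\psi''\big)^2=\mathbb E\psi'^2+(w\cdot q)^2\,\mathbb E\psi''^2 .$$
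By Cauchy–Schwarz, the linear term is at most $(\mathcal K+B^C(r+\epsilon))^{1/2}\|\chi\|$.

The remainder is bounded coordinatewise by $B^C(1+|h(w)|)\min(|\chi|,\chi^2)$. The minimum is at most $|\chi|^{3/2}$. Hölder's inequality with exponents $4$ and $4/3$ therefore bounds the average by $B^C\|\chi\|^{3/2}$. Adding the three terms proves (11). ∎

## IV. Leaving the Nishimori line

We measure deviations relative to the current scale:
$$n_t=\frac{|V^t-\bar V^t|+|E^t-\bar V^t|}{\bar\Sigma_t^2},\qquad d_t=\frac{D^t}{\bar\Sigma_t},\qquad T=\min\{t:\ n_t+|d_t|>\delta\}.$$
The multiplier $\lambda_D$ of [4] is $\lambda_t=-\gamma^2\beta_t$. Define
$$\Pi_t=\prod_{k<t}\lambda_k,\qquad \Lambda_t=|\Pi_t|/\bar\Sigma_t,\qquad t_N=\min\{t:\ \Lambda_t\ge\sqrt N\}.$$
There are two noise regimes.

- **(F)** $\Delta\in(0,\Delta_0]$ is fixed. We set $\gamma_c=\beta(\bar\Sigma_\infty)^{-1/2}$, which is $\gamma_c^{(2)}$.
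- **(V)** $\Delta=\Delta_N\to0$ and $\log(1/\Delta)/\log N\to\kappa\in[0,\infty]$. The case $\Delta=0$ is included, with $\kappa=\infty$. We define $\gamma_c$ by (2).

**Theorem 3.** *The following statements hold in both regimes.*

*(i) If $\gamma<\gamma_c$, then whp $n_t+|d_t|\le N^{-c}$ for all $t\le N^c$. In particular, $E^t\asymp(\rho/\alpha)^t+\Delta$ for all these $t$.*

*(ii) If $\gamma>\gamma_c$, then $t_N\asymp\log N$. For every sufficiently small $\delta>0$, the difference $T-t_N$ is bounded in probability, and whp $n_T\le\delta/2\le|d_T|\le C\delta$.*

*(iii) If $\gamma>\gamma_c$, $\ t\to\infty$ and $t_N-t\to\infty$, then*
$$\frac{\sqrt N\,D^t}{\Pi_t}\Rightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\sum_{j,k\ge0}\frac{\bar V^{j\vee k}+\gamma^{-2}\bar\Sigma^2_{j\vee k}}{\Pi_j\Pi_k}\in(0,\infty),$$
*where $j\vee k=\max(j,k)$ and the series is evaluated at the limiting value of $\Delta$.*

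*Proof.* We work on $\Omega_K$ and let $K\to\infty$ after $N$. We write $\epsilon_t$ for a bound of the form $(t+2)^C\epsilon$.

*a) Recursions near the line.* Take $\delta$ small, $t<T$ and $t\le N^c$. Then (4) applies. Proposition 2 applies with $B=C(t+2)$ as long as $r_t=\|\zeta^t\|/\bar\Sigma_t$ is small. By (7) and (11),
$$r_{t+1}\le(1+Ce^{-ct})r_t+(t+2)^C(r_t^{3/2}+\epsilon).$$
If all earlier $r_j$ are at most $\epsilon^{2/3}$, this gives $r_{t+1}\le\epsilon_t\le\epsilon^{2/3}$. By induction,
$$r_t\le\epsilon_t\qquad\text{for }t\le\min(T,N^c).\tag{12}$$

By evenness, setting $m=0$ changes $\mathcal V$ and $\mathcal E$ by $O((D^t)^2)$. At $m=0$, their Jacobian in $(\Sigma^2,\tau^2)$ is $\rho I+O(\Sigma^c)$. Hence (7) and (10) give $n_{t+1}\le(1+Ce^{-ct})n_t+Cd_t^2+\epsilon_t$. Since $n_0,d_0=O(\epsilon)$,
$$n_{t+1}\le C\sum_{j\le t}(d_j^2+\epsilon_j).\tag{13}$$
Integrating $\partial_m\mathcal D=-\mathcal V/\Sigma^2$ gives $\mathcal D=\lambda_tD^t(1+O(n_t+d_t^2))$. Set $x_t=\sqrt ND^t/\Pi_t$, so that $|d_t|=|x_t|\Lambda_t/\sqrt N$. Then
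$$|x_{t+1}-x_t|\le C(n_t+d_t^2)|x_t|+K(t+2)^C/\Lambda_t.\tag{14}$$

*b) The amplification.* The ratios $\Lambda_{t+1}/\Lambda_t$ always lie in a fixed compact subset of $(0,\infty)$. We claim that for $\gamma<\gamma_c$ there is $a\in(0,1/2)$ such that, for large $N$,
$$\Lambda_t/\Lambda_j\le N^{1/2-a}\qquad\text{for all }j\le t.\tag{15}$$
We also claim that for $\gamma>\gamma_c$ there is a constant $k_0$ such that
$$\Lambda_{t+1}\ge(1+c)\Lambda_t\qquad\text{for }k_0\le t\le t_N+c\log N.\tag{16}$$
The second claim implies $t_N\asymp\log N$.

In regime (F), both claims follow from $\Lambda_{t+1}/\Lambda_t\to(\gamma/\gamma_c)^2$. In regime (V), put
$$\Gamma=\alpha\rho\gamma^4,\qquad t_\Delta=\frac{\log(1/\Delta)}{\log(\alpha/\rho)}.$$
By (6), $\Lambda_t\asymp\Gamma^{t/2}$ for $t\le t_\Delta$. For $t\ge t_\Delta$ we have $\bar\Sigma_t^2\asymp\Delta$ and $|\lambda_t|=\gamma^2\rho+o(1)$. There are three cases.

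- If $\gamma<\gamma_c$, then $\gamma^2\rho<1$ and $\Gamma<(\alpha/\rho)^{1/\max(1,\kappa)}$. Thus $\Lambda_t/\Lambda_j\le C\max(1,\Gamma^{t_\Delta/2})$, which gives (15).
- If $\gamma^2\rho>1$, then (16) follows from $\Lambda_{t+1}/\Lambda_t\ge\gamma^2\beta_t$.
- If $\gamma>\gamma_c$ and $\gamma^2\rho\le1$, then $\kappa>1$ and $\Gamma>(\alpha/\rho)^{1/\kappa}$. Hence $t_N=\log N/\log\Gamma+O(1)$, and $t_\Delta-t_N$ is at least of order $\log N$. Consequently
$$\Delta\le N^{-c}\,\bar\Sigma_t^2\qquad\text{for }t\le t_N+c\log N.\tag{17}$$
 In this range $\Lambda_{t+1}/\Lambda_t\to\sqrt\Gamma>1$ as $t,N\to\infty$, which gives (16).

*c) Below the threshold.* Suppose that $n_j+|d_j|\le N^{-a/2}$ for all $j\le t$, where $t\le N^c$ and $c$ is small. Then $\prod_{j\le t}(1+C(n_j+d_j^2))\le2$. Equations (14) and (15) give $|d_{t+1}|\le KN^{-a+Cc}$, and (13) gives the same bound for $n_{t+1}$. For small $c$ this closes the induction and proves (i).

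*d) The initial fluctuation.* Fix $k\ge1$. By a), for $t\le k$ the quantities $n_t$, $d_t$, $\langle z^t\rangle$, $\|\zeta^t\|$ and $\|\chi^t\|$ are $O_{\mathbb P}(N^{-1/2})$. We first check the nested covariance structure familiar from Bayes-optimal message passing (see for instance [15]):
$$\langle e^j,e^t\rangle\to\bar V^{j\vee t},\qquad \langle z^j,z^t\rangle\to\alpha\bar\Sigma^2_{j\vee t}\qquad\text{in probability.}\tag{18}$$
Suppose the first limit holds up to time $t$. Then the second follows from (9). Both limit matrices are positive definite, since $\bar V^t$ is positive and strictly decreasing. The Gram–Schmidt coefficients $p^t,q^t$ therefore converge to deterministic vectors $\bar p^t,\bar q^t$. Define
$$\hat z^t=\xi+g(\bar p^t),\qquad X_t=s+h(\bar q^t),\qquad \hat e^0=s,\qquad \hat e^{t+1}=s-\eta_{\bar\Sigma_t}(X_t).$$
These vectors have iid coordinates, and $\|e^{t+1}-\hat e^{t+1}\|\to0$. For $j\le t$, the difference $X_j-X_t$ is independent of $(s,X_t)$. The posterior error $\hat e^{t+1}$ is thus asymptotically orthogonal to functions of $X_0,\dots,X_t$. This proves the first limit at time $t+1$.

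It follows that $\zeta^t$ and $\chi^t$ are combinations of the $z^j$ and of the $e^j$, respectively, with coefficients $O_{\mathbb P}(N^{-1/2})$. We know that $\langle z^j\rangle\to0$. The symmetry $(s,h)\mapsto(-s,-h)$ gives $\langle\eta'(X_t),e^j\rangle\to0$. Hence
$$\langle z^t\rangle=\gamma D^t+\langle\hat z^t\rangle+o_{\mathbb P}(N^{-1/2}),\qquad \langle\eta'(X_t),\chi^t\rangle=o_{\mathbb P}(N^{-1/2}).$$
By the same symmetry, the gradient of $\langle\eta_\Sigma(s+h(q))\rangle$ in $(\Sigma,q)$ has mean zero. The maximal inequality shows that it is $O_{\mathbb P}(N^{-1/2})$ locally uniformly. A Taylor expansion in (9) now yields
$$D^{t+1}=\lambda_t\big(D^t+\gamma^{-1}\langle\hat z^t\rangle\big)+\langle\hat e^{t+1}\rangle+o_{\mathbb P}(N^{-1/2}).$$
Summing this recursion gives
$$x_k=\sqrt N\sum_{t\le k}\frac{\langle\hat e^t\rangle}{\Pi_t}+\frac{\sqrt N}\gamma\sum_{t<k}\frac{\langle\hat z^t\rangle}{\Pi_t}+o_{\mathbb P}(1).$$
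The two sums are independent, so $x_k\Rightarrow\mathcal N(0,\sigma_k^2)$ by the central limit theorem.

By (18), $\hat e^0-\hat e^1$ is asymptotically uncorrelated with $\hat e^t$ for $t\ge1$. Projecting the first sum on it gives $\sigma_k^2\ge\bar V^0-\bar V^1>0$. For $\gamma>\gamma_c$, (16) shows that $\sum_t1/\Lambda_t<\infty$ at the limiting noise. Since $\bar V^{j\vee t}\le\bar\Sigma_{j\vee t}^2\le\bar\Sigma_j\bar\Sigma_t$, the series in (iii) converges absolutely, and $\sigma_k\to\sigma$.

*e) Above the threshold.* Fix a small $a>0$. Choose $k\ge k_0$ so large that the last terms of (14), summed over $k\le t\le t_N+c\log N$, are at most $a/4$. This is possible by (16). By d), the event $a\le|x_k|\le1/a$ has limiting probability $1-O(a)$, uniformly in $k$. On this event we show that
$$x_t/x_k\in[1/2,2]\qquad\text{for }k\le t\le\min(T,\,t_N+c\log N).\tag{19}$$
Suppose (19) holds up to some $t<T$. By (16), $|d_j|\le4(1+c)^{j-t}|d_t|$ for $k\le j\le t$. Then (13) gives
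$$\sum_{j\le t+1}n_j+\sum_{j\le t}d_j^2\le Cd_t^2+o(1),$$
with $C$ independent of $k,a,K$. Summing (14), we obtain
$$|x_{t+1}-x_k|\le C\big(d_t^2+o(1)\big)|x_k|+a/4.\tag{20}$$
This is at most $|x_k|/2$ when $\delta$ is small, which proves (19).

Thus $|d_t|\asymp\Lambda_t/\sqrt N$ in the range (19), with constants depending on $a$. This forces $T\le t_N+O(1)$. At time $T$ we have $n_T\le C\delta^2+o(1)\le\delta/2$, so $\delta/2\le|d_T|\le C\delta$. This in turn forces $T\ge t_N-O(1)$, and (ii) follows.

If $t_N-t\to\infty$, then $d_t\to0$, and (20) gives $|x_t-x_k|\le a/4+o(1)$. Letting $k\to\infty$ and then $a\to0$ proves (iii). ∎

## V. From instability to divergence

Leaving the line does not by itself imply failure, since the variance estimate $V^t$ could adapt to the growing bias. We now give a condition under which it cannot keep up.

Since $E^t\ge(D^t)^2$, the parameters (3) always satisfy
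$$|m|\le\mu_*\tau,\qquad \mu_*^2=\frac{\alpha\gamma^4}{1+\gamma^2}.$$
Let $\phi$ be the standard Gaussian density and $\bar\Phi$ its upper tail. Consider the condition that $\Gamma=\alpha\rho\gamma^4>1$ and, for some $x_0\in[0,1)$,
$$1+L\Big(1+\frac{\mu_*}a\Big)\bar\Phi(a)<(1-x_0^2)\,\Gamma,\qquad\text{where } a=\frac{2(1+x_0)\Gamma-0.1}{\mu_*}.\tag{21}$$
Both $a$ and $a/\mu_*$ increase with $\gamma$. The condition therefore holds on an open half-line $(\gamma_d,\infty)$. We prove in Section VI that $\gamma_d<\rho^{-1/2}$.

**Theorem 4.** *Assume either that we are in regime (V) with $\gamma>\max(\gamma_c,\gamma_d)$, or that $\gamma>\rho^{-1/2}$ and $\Delta>0$ is fixed and small enough in terms of $(\rho,\alpha,\gamma)$. Then whp*
$$E^t\ge e^{ct}\qquad\text{for every }t\ge C\log N .$$

The proof needs a bound on state evolution that is valid far from the Nishimori line.

**Lemma 5.** *Let $\gamma>\gamma_d$. There is $\vartheta<1$ such that, as $\Sigma\to0$ and uniformly in $0<|m|\le\mu_*\tau$,*
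$$\frac{|\mathcal D|}{|m|}\ge\rho-o(1),\qquad \rho-o(1)\le\frac{\mathcal V}{\Sigma^2}\le\vartheta\,\alpha\gamma^4\,\frac{\mathcal D^2}{m^2}.$$

*Proof.* Take $m>0$. Put $H_0(m)=\mathbb E\eta(m+\tau Z)$ and $H_1(m)=\mathbb E\eta(m+\sqrt{1+\tau^2}Z)$. Both functions are odd and increasing, and
$$-\mathcal D=\rho(H_1+LH_0),\qquad \mathcal V/\Sigma^2=\rho(H_1'+LH_0').$$
Integration by parts and the bound $|\eta-\omega R|\le C\Sigma\sqrt\ell$ give $H_1'=1+o(1)$ uniformly. This proves the two lower bounds.

Let $J=2(1+x_0)\Gamma>2$. We claim that
$$H_0'-JH_0/m\le(1+\mu_*/a)\,\bar\Phi(a).\tag{22}$$
We only use that $\eta$ is odd and that $0\le\eta(x)\le x$ for $x\ge0$. We may therefore rescale to $\tau=1$. The left side of (22) equals
$$\int_0^\infty\eta(x)\Big[x\coth(mx)-m-\frac Jm\Big]\big(\phi(x-m)-\phi(x+m)\big)\,dx.$$
Where the square bracket is positive, $u=mx$ satisfies $u\coth u>2$. This implies $u>1.9$, and hence $u\coth u\le u+0.1$. The bracket is thus at most $(x-m-a)_+$, and the integral is at most $\mathbb E[(Z+m)(Z-a)_+]$. Since $a\,\mathbb E(Z-a)_+\le\mathbb E[Z(Z-a)_+]=\bar\Phi(a)$, we obtain (22).

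Put $x=LH_0/m\ge0$. Up to a factor $1+o(1)$, the ratio of $\mathcal V/\Sigma^2$ to $\alpha\gamma^4\mathcal D^2/m^2$ is at most
$$\frac{1+L(1+\mu_*/a)\bar\Phi(a)+Jx}{\Gamma(1+x)^2}.$$
By convexity, $\Gamma(1+x)^2\ge(1-x_0^2)\Gamma+Jx$. By (21), the displayed function is therefore smaller than one on $[0,\infty)$. It is continuous and vanishes at infinity, so its supremum is smaller than one. ∎

*Proof of Theorem 4.* Fix $\delta$ as in Theorem 3(ii), and write $\ell=\ell(\bar\Sigma_T)\le C\log N$. In this proof, $o(1)$ means small when $\ell$ and $N$ are large. In regime (V), $\ell\to\infty$. In the fixed-noise case, $\ell$ is large when $\Delta$ is small. In that case $\delta$ and all constants are uniform in small $\Delta$, because (16) is.

*a) Properties of the matrix.* We use the following result of Benaych-Georges and Nadakuditi [16, Section 3.1]. Add to $W$ a rank-one matrix with Euclidean singular value $\theta>\alpha^{1/4}$. Then the top Euclidean singular value tends to $\sqrt{(1+\theta^2)(\alpha+\theta^2)}/\theta$, and the second tends to $1+\sqrt\alpha$. The squared overlap of the top right singular vector with that of the perturbation tends to $1-(\alpha+\theta^2)/(\theta^2(1+\theta^2))$.

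Here $\theta=\gamma\sqrt\alpha$, and $\Gamma>1$ implies $\alpha\gamma^2>1$. In our normalization, the singular values of $F$ therefore satisfy
$$\sigma_1^2\to(1+\gamma^2)\Big(1+\frac1{\alpha\gamma^2}\Big),\qquad \sigma_2^2\to(1+\alpha^{-1/2})^2<2+\frac2\alpha.\tag{23}$$

Let $u$ be the top right singular vector, with $\|u\|=1$. The law of $F$ is invariant under rotations of $\mathbb R^N$ that fix $\mathbf 1$. We can thus write $u=a'\mathbf 1+b'g$, where $g$ is standard Gaussian and independent of $s$, and $a',b'$ are random scalars. The overlap formula gives $b'\ge c$ whp. Strips in the plane form a Vapnik–Chervonenkis class, so the empirical law of $(s_i,g_i)$ is accurate to $O_{\mathbb P}(N^{-1/2})$ uniformly over them. Hence whp
$$\frac1N\#\{i:\ |s_i+\lambda u_i|\le x|\lambda|\}\le Cx+N^{-1/3}\qquad\text{for all }\lambda\ne0,\ x>0.\tag{24}$$
We also have $\|F\|,\|s\|,\|\xi_0\|\le C$ whp.

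*b) The bias overtakes the denoiser.* Set $T_1=T+\lceil\log^2\ell\rceil$ and $T_2=T+\lceil\log^4\ell\rceil$. We first check by induction that, for $T\le t\le T_2$, the right side of (10) is at most $N^{-1/3}$.

At time $T$ we have $\Sigma_T\asymp\bar\Sigma_T$ and $\|e^T\|+\|z^T\|\le C\bar\Sigma_T$. By Lemma 1(a), each step multiplies $\Sigma_t+\|e^t\|+\|z^t\|$ by at most $C\ell(\Sigma_t)$. Lemma 5 and (10) give $\Sigma_{t+1}\ge c\Sigma_t$. Thus $|\log(\Sigma_t/\bar\Sigma_T)|\le C\log^5\ell$, so $\Sigma_t$ stays small and $\ell(\Sigma_t)\sim\ell$.

Proposition 2 then applies with $B=\exp(C(\log\log N)^5)$. Each step multiplies $r+\epsilon$ by at most $B^C$, and the total factor is $N^{o(1)}$. Together with (12), this closes the induction.

Let $A_t=\Sigma_t^2/(D^t)^2$, so that $A_T\le C$. As long as $A_t\le N^{1/3}$, Lemma 5 and (10) give
$$|D^{t+1}|\ge(\gamma^2\rho-o(1))|D^t|,\qquad A_{t+1}\le(\vartheta+o(1))A_t+\frac{\Delta}{\alpha(D^{t+1})^2}.$$
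If $\gamma^2\rho>1$, the last term is at most $Ce^{-c(t-T)}$. Otherwise it is at most $N^{-c}$, by (17). In both cases,
$$A_t\le Ce^{-c(t-T)}\qquad\text{for }T\le t\le T_2.$$

For $T_1\le t\le T_2$ it follows that $\Sigma_t\sqrt\ell=o(|D^t|)$, while $\tau\ge c|D^t|$. Write $\omega_t=1/(1+\Sigma_t^2)$. Lemma 1(a) and integration by parts give $\mathcal D=-\omega_tm+O(\Sigma_t\sqrt\ell)$ and $\mathcal V/\Sigma_t^2=\omega_t+O(\Sigma_t\sqrt\ell/\tau)$. With $\nu_t=\langle\eta'_{\Sigma_t}(R^t)\rangle/\omega_t$, we conclude that
$$\nu_t=1+o(1),\qquad |D^{t+1}|=(\gamma^2+o(1))|D^t|\qquad\text{for }T_1\le t\le T_2.\tag{25}$$

*c) A nearly linear recursion.* The rest of the proof is deterministic. Put $Y_t=(e^t,b_tz^{t-1})$ and
$$\mathcal A(e,w)=\big(e-F^*(Fe+w),\ \alpha^{-1}(Fe+w)\big).$$
Then $R^t=s-[\mathcal AY_t]_1+F^*\xi$. When $\nu_t\le2$, Lemma 1(a) gives
$$Y_{t+1}=\omega_t\,\mathrm{diag}(1,\nu_t)\,\mathcal AY_t+O\big(\Sigma_t\sqrt{\ell(\Sigma_t)}\big).\tag{26}$$

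The map $\mathcal A$ is the identity on $\ker F\times\{0\}$. On the plane of a singular pair with singular value $\sigma_j$, it has determinant $1/\alpha$ and trace $1+1/\alpha-\sigma_j^2$. By (23), its eigenvalues on the top plane tend to $-\gamma^2$ and $-1/(\alpha\gamma^2)$. The other blocks lie in a fixed compact set of $2\times2$ matrices with spectral radius at most $1/\alpha$.

Choose $1/\alpha<\theta_0<\theta_1<\theta_2<\gamma^2$. On the orthogonal complement of the top plane, use the norm $\sup_{j\ge0}\theta_0^{-j}\|\mathcal A^jY\|$. It is equivalent to $\|Y\|$ uniformly in $N$. Let $Q_t'$ be this norm of the corresponding part of $Y_t$. Let $P_t$ and $Q_t$ be the moduli of the coordinates of $Y_t$ along the dominant and the other unit eigenvector of the top plane.

The map $\mathrm{diag}(1,\nu_t)$ preserves the top plane and its complement. If $|\nu_t-1|\le\delta'$ for a small constant $\delta'$, then, up to the error term of (26),
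$$\begin{aligned}
P_{t+1}&\ge\omega_t\big[(\gamma^2-C\delta')P_t-C\delta'Q_t\big],\\
Q_{t+1}&\le\omega_t\big[\theta_1Q_t+C\delta'P_t\big],\qquad Q'_{t+1}\le\omega_t\theta_1Q'_t.
\end{aligned}\tag{27}$$
We take $\delta'$ so small that also $1-\delta'>\alpha$ and $\alpha\theta_1>1+2\delta'$.

Define a comparison sequence by $U_{T_1}=\ell\|Y_{T_1}\|+\ell^2\Sigma_{T_1}$ and $U_{t+1}=\omega_t\theta_2U_t$. The following bounds hold at $t=T_1$:
$$\Sigma_t\ge\Sigma_{T_1},\quad \omega_t\ge\frac\alpha{1+2\delta'},\quad \ell\Sigma_t\le U_t,\quad Q'_t\le U_t,\quad Q_t\le U_t+\sqrt{\delta'}P_t.\tag{28}$$
We claim that they pass from $t$ to $t+1$ whenever $|\nu_t-1|\le\delta'$.

The first two follow from $\alpha\Sigma_{t+1}^2=\Delta+\nu_t(1-\omega_t)$, because $\Delta$ and $\Sigma_{T_1}$ are small. In particular $\omega_t\theta_2\ge\theta_2/\theta_1>1$. The third bound then follows from
$$\ell^2\Sigma_{t+1}^2\le\ell^2\Sigma_{T_1}^2+\omega_t\theta_2U_t^2\le(\ell^{-2}+\omega_t\theta_2)U_t^2\le U_{t+1}^2.$$
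By the first and third bounds, the error term of (26) is $o(U_t)$. The last two bounds now follow from (27), for $\delta'$ small enough.

*d) Growth for all time.* By (25), the bounds (28) hold up to time $T_2$. The estimates of b) give $U_{T_1}/|D^{T_1}|\le e^{C\log^3\ell}$. Between $T_1$ and $T_2$, the ratio $|D^t|/U_t$ grows by a factor at least $\gamma^2/\theta_2-o(1)>1$ per step. Since $|D^t|\le\|Y_t\|\le C(P_t+U_t)$, we obtain
$$P_t\ge\ell^6U_t\tag{29}$$
at $t=T_2$.

Suppose that (28) and (29) hold at some $t\ge T_2$. The dominant eigenvector has first component bounded away from zero. Hence
$$R^t=s+\lambda u+f,\qquad|\lambda|\ge cP_t,\qquad\|f\|\le CU_t.$$
By Markov's inequality, $|f_i|>\ell^2U_t$ on a fraction at most $C\ell^{-4}$ of the coordinates. By (24), $|s_i+\lambda u_i|\le2\ell^2U_t$ on a fraction at most $C\ell^{-4}+N^{-1/3}$. On these exceptional coordinates we use $\eta'\le C\ell$.

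On all other coordinates $|R_i^t|\ge\ell^3\Sigma_t$, so $\eta'(R^t_i)=\omega_t+o(1)$ by Lemma 1(a). Thus $|\nu_t-1|\le\delta'$. By c), the bounds (28) hold at $t+1$, and by (27) so does (29). They therefore hold for every $t\ge T_2$.

Projecting $e^t$ on $u$ gives
$$\|e^t\|\ge cP_t\ge c\,\Sigma_{T_1}(\theta_2/\theta_1)^{t-T_1}\qquad\text{for all }t\ge T_2.$$
Since $\Sigma_{T_1}\ge N^{-C}$ and $T_2\le C\log N$, the theorem follows. ∎

## VI. Comparing the thresholds

**Proposition 6.** *For every $\rho\in(0,1)$ and every $\alpha$ with $\sup\beta<\alpha<1$, we have $\gamma_d<\rho^{-1/2}$.*

*Proof.* It suffices to check (21) at $\gamma^2=1/\rho$. There $\Gamma=\alpha/\rho>\beta(\Sigma)/\rho$ for every $\Sigma$, and $\mu_*^2\le\Gamma$. Hence
$$a\ge(1.9+2x_0)\sqrt\Gamma,\qquad \mu_*/a\le1/(1.9+2x_0).$$
We bound $\Gamma$ from below by (5). The function $I(u)=\mathbb E[Z^2\mathbf 1_{|Z|\le u}]$ satisfies $I(1)>0.198$, $I(1.25)>0.332$ and $I(1.5)>0.477$.

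- *Case $L\le8$.* Take $\Sigma=L/16\le1/2$ and write $Z=\Sigma x$. The weight multiplying $Z^2$ in (5) is at least $0.68$ for $|x|\le2$, and at least $0.41$ for $|x|\le2.5$. Since $\phi(\Sigma x)\ge\phi(x/2)$,
$$\Gamma>\frac{1+8\Sigma\,[\,0.27\,I(1)+0.41\,I(1.25)\,]}{1+\Sigma^2}\ge\frac{1+1.5\Sigma}{1+\Sigma^2}\ge1+0.05L.$$
 With $x_0=0$, the left side of (21) is at most $1+1.53\,\bar\Phi(1.9)L<1+0.045L$.
- *Case $8\le L\le100$.* By (5), $\beta/\rho$ increases with $L$, so $\Gamma>1.4$. Take $x_0=1/2$. Then $a\ge3.43$, the left side of (21) is below $1.042$, and the right side exceeds $1.05$.
- *Case $L\ge100$.* Take $\Sigma^{-2}=\frac89\log L\ge4$. The weight is at least $2/3$ for $|Z|\le1.5$, so $\Gamma>0.8+0.22\log L>1.8$. Take $x_0=0.6$. Then $a^2/2\ge3.8+\log L$. Using $\bar\Phi(a)\le e^{-a^2/2}$, the left side is below $1.04$, while the right side exceeds $1.15$. ∎

This has two consequences in regime (V).

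- There is $\kappa_0>1$ such that, for all $\kappa\le\kappa_0$, the value (2) is the exact boundary between recovery, in the sense of Theorem 3(i), and exponential divergence.
- For every $\kappa>1$, including $\Delta=0$, AMP diverges on a nonempty interval of means below $\rho^{-1/2}$. So $\gamma_c^{(2)}$ is not the threshold of noiseless AMP anywhere in the recovery phase.

Consider the example $\rho=0.1$, $\alpha=0.3$ of [4], for which $\gamma_c^{(1)}\simeq2.197$ and $\gamma_c^{(2)}\simeq3.162$. Formula (2) gives $\gamma_c(\infty)\simeq2.403$. At $\gamma=2.55$ and $x_0=1/4$, the two sides of (21) are about $1.13$ and $1.19$. Thus $\gamma_d<2.55$, and one may take $\kappa_0=4.6$.

The simulations of [4] use $\Delta=10^{-10}$ and $10^3\le N\le1.6\cdot10^4$, which corresponds to $\kappa$ between about $2.4$ and $3.3$. Formula (2) reaches $\gamma_c^{(2)}$ only at $\kappa=1$, that is, at $N\approx10^{10}$. This suggests why no drift towards $\gamma_c^{(2)}$ was visible there.

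The lower value $\gamma_c^{(1)}$ does not guarantee success either. Take $\rho=0.1$, $\alpha=0.8$ and $\gamma=2.1<\gamma_c^{(1)}$. With $x_0=1/4$, the two sides of (21) are about $1.20$ and $1.46$. Noiseless AMP therefore diverges, although $|\lambda_D|<1$ along the whole Nishimori line. Near the line $D^t$ does decay, but more slowly than $\Sigma_t$.

The noiseless threshold also has a spectral meaning. By [16], $\gamma=(\alpha\rho)^{-1/4}$ is the point at which the submatrix of $F$ on the support of $s$ develops an outlying singular value.

## VII. Conclusions

For Gaussian matrices with non-zero mean and small noise, we have located the exact threshold at which Bayesian AMP leaves the Nishimori line, together with the time and the law of its departure. The threshold agrees with the prediction of [4] at fixed noise and is strictly smaller when $\Delta$ is polynomially smaller than $1/N$. Under the explicit condition (21) and with vanishing noise, the departure is followed by exponential divergence at finite $N$.

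Several questions remain open. Below the threshold we follow the algorithm for $N^c$ iterations, not for all time. For large $\kappa$ there is a window $\gamma_c<\gamma\le\gamma_d$ in which AMP provably leaves the line but its final fate is undetermined. We have also not treated large noise, non-Gaussian entries, or the version of AMP with coordinate-dependent variances.
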